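\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{Private Estimation at the Square Root of Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that under concentrated differential privacy, locating a parameter in a known set costs only the square root of the set's metric entropy. This holds for every parameter set, with error measured in any norm or multiplicatively in any cone. The ambient dimension enters only through a logarithmic factor in the error. As a consequence, any $p$-parameter polynomial family of $d$-dimensional Gaussian covariances with spectrum in $[1,K]$ can be estimated to constant relative spectral error from $\tilde O(d+\sqrt{p(d+\log K)/\rho})$ samples. This is optimal for factor models of every rank. The estimator sees its data only through noisy averages, and we characterize the finite metric spaces in which that strategy works: they are those that contain no expander.
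\end{abstract}

\section{Introduction}
An estimator that satisfies pure differential privacy~\cite{DMNS06} or concentrated differential privacy (zCDP)~\cite{DR16,BS16} must be told in advance where the parameter might lie. Analysts rarely know this precisely, so a basic question is how many samples their uncertainty costs.

For pure privacy the answer is general. If the possible parameters are covered by $N$ balls of the target radius, the exponential mechanism~\cite{MT07} pays about $\log N/\eps$, and a packing argument shows that this is needed~\cite{HT10,BKSW19}. The error metric plays no role. For $\rho$-zCDP, packing gives only $\sqrt{\log N/\rho}$~\cite{BS16}, and the known algorithms with a square-root dependence are tied to particular geometries.

The \textsc{CoinPress} estimators of Biswas, Dong, Kamath, and Ullman~\cite{BDKU20}, which build on~\cite{KLSU19}, are two such algorithms. To locate a Gaussian mean in a ball of radius $R$ they pay $\sqrt{d\log R/\rho}$ samples. To locate a covariance with $I\preceq\Sigma\preceq KI$ they pay $\sqrt{d^3\log K/\rho}$. Both costs have the form
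\[
\sqrt{m\log N/\rho},
\]
where $m$ is the non-private cost of a rough estimate. For the mean, $m=1$ and $\log N\approx d\log R$. For the covariance, $m=d$ and $\log N\approx d^2\log K$. We prove that this pattern is general, and we identify the geometric property behind it.

\subsection{Contributions}
\textbf{The square-root law.} Let $\Theta$ be any subset of a $d$-dimensional normed space or cone that is covered by $N$ balls of radius $r$. Given $O(\sqrt{\log N/\rho})$ points within $r$ of an unknown $\theta\in\Theta$, we privately find $\theta$ to error $O(r\log d)$. This matches the packing bound for every $\Theta$, up to the scale at which $N$ is measured. In $L_1$ and in Hadamard manifolds the factor $\log d$ disappears. More generally, an $m$-sample estimator that tolerates a constant fraction of corruptions can be made private with $\tilde O(m+\sqrt{m\log N/\rho})$ samples. Theorem~\ref{thm:main} contains both statements, in a sharper multiscale form.

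\medskip\noindent\textbf{Structured covariance estimation.} For any $p$-parameter polynomial family of covariance or precision matrices, we obtain constant relative spectral error from
\[
n=\tilde O\left(d+\frac{\sqrt{dp}+\sqrt{p\log K}}{\sqrt\rho}\right)
\]
Gaussian samples (Theorem~\ref{thm:cov}). The best earlier general bounds we know are $\tilde O(\sqrt{d^3\log K/\rho})$, which ignores the structure~\cite{KLSU19,BDKU20}, and $\tilde O(p\log K/\sqrt\rho)$, which uses pure privacy~\cite{BKSW19}. Rank-$s$ factor models have $p=O(ds)$, as do graphical models on an unknown graph of degree $s$. At $s=\sqrt d$ the dependence on the dimension drops from $d^{3/2}$ to $d^{5/4}$. The new bound is tight for factor models (Theorem~\ref{thm:factor}).

\medskip\noindent\textbf{Expanders are the only obstruction.} In every finite metric space, a single spectral parameter determines the cost of locating a point by noisy averages, up to a factor $\sqrt{\log N}$ (Theorem~\ref{thm:char}). The same parameter governs local differential privacy. In both models, replacing our factor $\log d$ by a constant has a cost polynomial in $d$.

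\medskip
These are results about sample complexity. The algorithms keep weights on a net and are not computationally efficient. We also do not settle whether algorithms of other kinds attain the square-root law in metric spaces that do contain expanders.

\medskip\noindent\textbf{Approach.} We replace the confidence ball of~\cite{BDKU20} by a distribution $\pi$ on a net. We replace clipping by a bounded feature map that is recomputed from $\pi$ in each round. By duality, either some feature map is informative whatever the data are, or $\pi$ is supported on an expander. If the space has no expanders, every round with a poor guess gains a constant amount of information about $\theta$. Thus $O(\log N)$ rounds suffice, and each costs $O(1/n^2)$ in privacy. For robust estimators we reduce the sensitivity further by averaging over nested confidence sets.

\subsection{Problem Formulation}
Parameters lie in a metric space $(\cM,\dist)$ with closed balls $B(c,r)$. The a priori knowledge is a set $\Theta\subseteq\cM$, and $N(\Theta,r)$ is the least number of balls of radius $r$ that cover it.

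Multiplicative error is measured as follows. Let $\cC\subseteq\R^d$ be a closed, pointed, convex cone with nonempty interior, and write $x\preceq y$ if $y-x\in\cC$. The \emph{Thompson metric} on the interior of $\cC$ is
\[
\dist(x,y)=\min\{a\geq0: e^{-a}x\preceq y\preceq e^{a}x\}.
\]
For positive definite matrices this is relative spectral error. For the cone of nonnegative forms of a fixed even degree, it is the relative error of a moment tensor in the worst direction.

The dataset is split into $T$ blocks in $\cX^m$, and we are given a deterministic non-private estimator $A:\cX^m\to\cM$.

\begin{definition}
A block $S$ is \emph{$(k,r)$-good for $\theta$} if $\dist(A(S'),\theta)\leq r$ for every $S'$ that differs from $S$ in fewer than $k$ entries.
\end{definition}

Privacy must hold for all datasets. Accuracy is required when every block is good for some common $\theta\in\Theta$. The case $k=1$ assumes no robustness. If also $m=1$ and $A$ is the identity, the input is just a list of points in $B(\theta,r)$. We call the task of returning a point of $B(\theta,R)$ from such an input \emph{$(r,R)$-aggregation}.

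\subsection{Related Work}
Weak a priori bounds for Gaussians were studied in~\cite{KV18,KLSU19,BDKU20}. Under approximate privacy they can be removed~\cite{AAK21,KMSSU22,AL22,BHS23}, which is impossible under zCDP. Lower bounds of order $d^{3/2}$ for unstructured covariances appear in~\cite{KMS22,Nar23}, and sparse covariances are studied in~\cite{KPST26}.

Private aggregation goes back to~\cite{NRS07}; see also~\cite{TCKMS22}. In Hilbert space, a $\sqrt{\log N}$ dependence follows from projecting Gaussian noise~\cite{NTZ13,BBNS19}. Private multiplicative weights~\cite{HR10} has a potential argument like ours, but pays to select each query privately. Our queries depend only on earlier answers. The black-box reductions from robustness to privacy in~\cite{AUZ23,HKMN23} use the exponential mechanism, so their cost is linear in the entropy.

The absence of expanders in normed spaces is due to Naor~\cite{Nao17,Nao21}, and was applied to nearest neighbor search in~\cite{ANNRW18}. Lemma~\ref{lem:conc} is the argument from that line of work that combines a long random walk with John's theorem. The statements for $L_1$ and Hadamard manifolds are also known in essence~\cite{LLR95,NS11}. We adapt them to weighted bipartite expanders and extend them to cones. Duality between expanders and Hilbert embeddings appears in~\cite{Tes09,Ost09}. Minimax characterizations of statistical query and locally private learning appear in~\cite{Fel17,CR25}, and Theorem~\ref{thm:char} is in their spirit. Lemma~\ref{lem:feature} is modeled on Minty's extension theorem for H\"older maps~\cite{Min70}.

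\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $d_H$ for Hamming distance, and $Pf$ for $\E_{x\sim P}f(x)$. A random vector $Z$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\ip{v}{Z-\E Z}}\leq e^{\sigma^2|v|^2/2}$ for all $v$.

\begin{definition}[zCDP~\cite{BS16}]
An algorithm $M$ is $\rho$-zCDP if the R\'enyi divergences satisfy $D_a(M(X)\|M(X'))\leq\rho a$ for all $a>1$ whenever $d_H(X,X')\leq1$.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:zcdp}
Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\frac{\Delta^2}{2\sigma^2}$-zCDP. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. If $M$ is $\rho$-zCDP, then $\mathrm{KL}(M(X)\|M(X'))\leq\rho n^2$ for any two datasets of size $n$.
\end{lemma}

\section{New Algorithms for Estimation in Metric Spaces}\label{sec:alg}
We begin with the geometry, then give the algorithms, and then apply them to Gaussians. Proofs are in Appendix~\ref{app:alg}.

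\subsection{Expanders in a Metric Space}
\begin{definition}\label{def:exp}
An \emph{$(r,R,\lambda)$-expander} in $\cM$ consists of finitely supported distributions $\pi$, $\nu$, and $(P_\theta)_{\theta\in\operatorname{supp}\pi}$, with $P_\theta$ supported on $B(\theta,r)$, such that
\begin{enumerate}
\item $\pi(B(y,R))\leq1/2$ for every $y\in\cM$, and
\item $\Var_{\theta\sim\pi}(P_\theta f)\leq\lambda^2\,\E_\nu f^2$ for every $f:\cM\to\R$.
\end{enumerate}
\end{definition}

The model example is an expander graph, with $\pi=\nu$ uniform and $P_\theta$ a short random walk from $\theta$. The parameter is spread out, yet no bounded statistic of the data varies much with it.

For $0<\lambda\leq1/100$, let $w(d,\lambda)$ be the least integer $w\geq1$ with $(20\lambda)^{2w}\sqrt d\leq1/2$. Thus $w(d,\lambda)=O(1+\log d/\log(1/\lambda))$.

\begin{theorem}\label{thm:geom}
Let $0<\lambda\leq1/100$ and $r>0$. There is no $(r,Lr,\lambda)$-expander in any of the following spaces:
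\begin{enumerate}
\item a $d$-dimensional normed space, with $L=300\,w(d,\lambda)$;
\item the $d\times d$ positive definite matrices in the Thompson metric, with $L=300\,w(d^2,\lambda)$;
\item a $d$-dimensional cone in the Thompson metric, with $L=300\,w(d,\lambda)$, provided $Lr\leq1$;
\item a Hilbert space, an $L_1$ space, or a Hadamard manifold, with $L=300$.
\end{enumerate}
\end{theorem}

\subsection{Locating a Point with Noisy Averages}
In this subsection $Y\subseteq\cM$ is finite, $0<\lambda\leq1/2$, and $\cM$ has no $(r,R,\lambda)$-expander. The next lemma supplies the feature map that takes the place of clipping.

\begin{lemma}\label{lem:query}
For every fully supported distribution $\pi$ on $Y$, there are a map $\phi$ from $Y$ to a Euclidean unit ball, a point $u$ of that ball, vectors $(v_\theta)_{\theta\in Y}$ of norm at most $2$, and a guess $y\in\cM$ such that
\begin{enumerate}
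\item[(Q1)] $\E_{\theta\sim\pi}v_\theta=0$;
\item[(Q2)] $\ip{v_\theta}{\phi(x)-u}\geq|v_\theta|^2$ for all $\theta\in Y$ and $x\in Y\cap B(\theta,r)$;
\item[(Q3)] $|v_\theta|^2+\E_{\theta'\sim\pi}|v_{\theta'}|^2\geq\lambda^2$ for all $\theta\in Y$ with $\dist(\theta,y)>R+2r$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:locate} treats $v_\theta$ as the prediction that $\theta$ makes about the noisy average of $\phi$, and reweights accordingly. By (Q1) and (Q2), the true parameter tends to gain weight. By (Q3), it gains at a definite rate whenever the guess is wrong.

\begin{algorithm}[ht]
\caption{Locating a Point in a Net}\label{alg:locate}
\textbf{Input:} a finite set $Y$, parameters $r,R,\lambda,\sigma,t$, and an oracle that answers feature maps\\
\textbf{Output:} a point of $\cM$
\begin{algorithmic}[1]
\Procedure{Locate}{$Y,r,R,\lambda,\sigma,t$}
\State Let $\pi_0$ be uniform on $Y$, and let $\eta=1/(4\sigma^2)$.
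\For{$i=1,\dots,t$}
\State Obtain $(\phi,u,v,y_i)$ from Lemma~\ref{lem:query} for $\pi_{i-1}$, and let $Z$ be the oracle's answer to $\phi$.
\State Set $\pi_i(\theta)\propto\pi_{i-1}(\theta)\exp\big(\eta\ip{v_\theta}{Z-u}-\eta|v_\theta|^2/2\big)$.
\EndFor
\State \textbf{return} a guess within $2R+4r$ of more than half of $y_1,\dots,y_t$ (or $y_1$ if there is none).
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:locate}
Let $\theta^*\in Y$ and $\sigma\geq4$. Suppose that, given the past, each answer is $\sigma$-sub-Gaussian with mean in $\conv\phi(Y\cap B(\theta^*,r))$. If $t>64\sigma^2\lambda^{-2}\log(|Y|/\beta)$, then \textsc{Locate} returns a point within $3R+6r$ of $\theta^*$ with probability at least $1-\beta$.
\end{theorem}

\subsection{Private Estimation from Non-Private Estimates}
We answer each query by computing a feature vector from every block, averaging, and adding noise. Rounding $A(S)$ to the net and applying $\phi$ would give sensitivity $2$ per block. Robustness lets us do better, especially when the net is much coarser than the accuracy of $A$.

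\begin{lemma}\label{lem:feature}
Let $r'\geq r$, let $Y\subseteq\cM$ be finite, and let $\phi$ map $Y$ to a Euclidean unit ball. There is a map $\Phi$ on $\cX^m$ with the following properties.
\begin{enumerate}
\item $|\Phi(S)-\Phi(S')|\leq 4/k+8\sqrt{r/(r'k)}$ whenever $d_H(S,S')\leq1$.
\item If $S$ is $(k,r)$-good for $\theta$ and $\theta^*\in Y\cap B(\theta,r')$, then $\Phi(S)\in\conv\phi(Y\cap B(\theta^*,6r'))$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:main} shrinks a confidence ball as in~\cite{BDKU20}, with one call to \textsc{Locate} per step. Fix $L\geq1$ and an integer $J\geq0$. Put $r_j=2^jr$, and let
\[
N_J=N(\Theta,r_J),\qquad N_j=\sup_{c\in\cM}N\big(\Theta\cap B(c,110Lr_j),\,r_j\big)\quad(j<J).
\]
We assume these numbers are finite.

\begin{algorithm}[ht]
\caption{Private Estimation by Shrinking Nets}\label{alg:main}
\textbf{Input:} blocks $S_1,\dots,S_T$, an estimator $A$, a set $\Theta$, and parameters $k,r,L,J,\beta$\\
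\textbf{Output:} a private estimate of $\theta$
\begin{algorithmic}[1]
\Procedure{Estimate}{$S_{1\dots T},A,\Theta,k,r,L,J,\beta$}
\State Let $\Theta_J=\Theta$.
\For{$j=J,\dots,0$}
\State Let $Y_j$ be a nonempty $r_j$-net of $\Theta_j$ with at most $N_j$ points.
\State Let $t_j=\lceil 2\cdot10^7\log(N_j(J+1)/\beta)\rceil$.
\State Let $c_j=\textsc{Locate}(Y_j,6r_j,6Lr_j,\frac1{100},4,t_j)$. Answer each $\phi$ by $\frac1T\sum_i\Phi(S_i)+N(0,16I)$, where $\Phi$ comes from Lemma~\ref{lem:feature} with $r'=r_j$.
\State Let $\Theta_{j-1}=\Theta\cap B(c_j,55Lr_j)$.
\EndFor
\State \textbf{return} $c_0$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Suppose that $\cM$ has no $(6r_j,6Lr_j,1/100)$-expander for $0\leq j\leq J$. Let $\beta\leq1/2$ and
\[
T\geq C\sqrt{\frac1\rho\sum_{j=0}^J\left(\frac1{k^2}+\frac1{2^jk}\right)\log\frac{N_j(J+1)}\beta}.
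\]
Then \textsc{Estimate} is $\rho$-zCDP. If every block is $(k,r)$-good for $\theta\in\Theta$, it returns a point within $55Lr$ of $\theta$ with probability at least $1-\beta$.
\end{theorem}

With $J=0$ and $N=N(\Theta,r)$, the number of samples is
\[
mT=O\left(m+m\sqrt{\frac{\log(N/\beta)}{k\rho}}\right).
\]
Together with Theorem~\ref{thm:geom}, the cases $m=k=1$ and $k=\Omega(m)$ give the square-root law of the introduction. For a general cone this requires $6Lr\leq1$. Taking $J>0$ helps because entropy at coarse scales is charged at rate $1/k^2$ in place of $1/k$.

Robustness need not be designed into $A$. By a folklore argument, it follows from a small failure probability.

\begin{lemma}\label{lem:robust}
Suppose an estimator using $m-2k$ i.i.d.\ samples has error at most $r/2$ except with probability $\beta_1$. Then there is an estimator $A$ for which a block of $m$ i.i.d.\ samples is $(k,r)$-good except with probability $m^{2k}\beta_1$.
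\end{lemma}

\subsection{Structured Private Covariance Estimation}
Let $d,K\geq2$. A set $\Theta$ of $d\times d$ matrices with $I\preceq\Sigma\preceq KI$ is a \emph{$p$-parameter polynomial family} if either $\Theta$ or $\{\Sigma^{-1}:\Sigma\in\Theta\}$ is covered by the images of at most $d^{2p}$ polynomial maps on $\R^p$, each of degree at most $d$. Examples include:
\begin{itemize}
\item rank-$s$ factor models $WW^\top+D$, with $W\in\R^{d\times s}$ and $D\succeq0$ diagonal, where $p=d(s+1)$;
\item precision matrices with at most $p$ nonzero entries in unknown positions;
\item all covariances, where $p=d^2$.
\end{itemize}

We apply Theorem~\ref{thm:main} to the ordinary empirical covariance, which Lemma~\ref{lem:robust} makes robust with $k=d$. The structure is used only to bound covering numbers.

\begin{theorem}\label{thm:cov}
Let $\Theta$ be a $p$-parameter polynomial family, and let $\alpha,\beta,\rho\in(0,1]$. There is a $\rho$-zCDP algorithm that, for every $\Sigma\in\Theta$, given
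\[
n=\tilde O\left(\frac1{\alpha^2}\left(d+\sqrt{\frac{p(d+\log K)}{\rho}}\right)\right)
\]
samples from $N(0,\Sigma)$, returns $\hat\Sigma$ with $e^{-\alpha}\Sigma\preceq\hat\Sigma\preceq e^\alpha\Sigma$ with probability at least $1-\beta$. The notation hides factors polylogarithmic in $d,p,1/\alpha,1/\beta,1/\rho$, and $\log K$.
\end{theorem}

\section{Lower Bounds}\label{sec:lb}
Proofs for this section are in Appendix~\ref{app:lb}.

\subsection{Arbitrary Private Algorithms}
We first recall the packing bound of~\cite{BS16}. Suppose a $\rho$-zCDP algorithm identifies which of $N\geq3$ distributions generated its $n$ samples, with probability $0.9$. Lemma~\ref{lem:zcdp} and Fano's inequality give
\begin{equation}\label{eq:packing}
\rho n^2\geq0.9\log N-\log2=\Omega(\log N).
\end{equation}
Apply this to point masses on a maximal subset of $\Theta$ with pairwise distances greater than $2R$. It shows that $(r,R)$-aggregation needs $\Omega(\sqrt{\log N(\Theta,2R)/\rho})$ points whenever $N(\Theta,2R)\geq3$.

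Both privacy terms in Theorem~\ref{thm:cov} are also necessary, across the whole range $d\lesssim p\lesssim d^2$.

\begin{theorem}\label{thm:factor}
Let $d$ be sufficiently large, $1\leq s\leq d$, $K\geq256$, and $\rho\leq1$. For rank-$s$ factor models in dimension $d+s$, any $\rho$-zCDP algorithm with the accuracy guarantee of Theorem~\ref{thm:cov} at $\alpha=0.01$ and $\beta=0.001$ needs $n=\Omega(\sqrt{ds(d+\log K)/\rho})$ samples.
\end{theorem}

\subsection{Noisy Averages and Local Privacy}
We now consider $(r,R)$-aggregation where the input is an arbitrary distribution $P$ on $B(\theta,r)$, and success is required with probability $0.9$.

A \emph{noisy-average protocol of precision $\tau$} adaptively chooses a bounded number of maps $\phi_i$ into Euclidean unit balls, and receives $P\phi_i+N(0,\sigma_i^2I)$. It must always satisfy $\sum_i\sigma_i^{-2}\leq\tau$. On the empirical distribution of $n$ points, its Gaussian mechanisms cost $2\tau/n^2$ in total, so precision $\tau$ corresponds to $n=\sqrt{2\tau/\rho}$. Note that the protocol must be correct for every $P$, so it cannot rely on $P$ having few atoms.

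An \emph{$\eps$-local protocol} visits users holding i.i.d.\ samples from $P$, once each. Each user applies an adaptively chosen $\eps$-differentially private randomizer.

\begin{theorem}\label{thm:char}
Let $\cM$ have $N\geq2$ points, and let $0<\eps\leq1$.
\begin{enumerate}
\item If $0<\lambda\leq1/2$ and $\cM$ has no $(r,R,\lambda)$-expander, then $(r,3R+6r)$-aggregation is solvable with precision $O(\lambda^{-2}\log N)$, and $\eps$-locally with $O((\eps\lambda)^{-2}\log N)$ users.
\item If $\cM$ has an $(r,R,\lambda)$-expander, then $(r,R)$-aggregation needs precision $\Omega(\lambda^{-2})$, and $\eps$-locally needs $\Omega((\eps\lambda)^{-2})$ users.
\item For infinitely many $d$ and every $1\leq L\leq\log_2(d/6)$, some $d$-point subset of $\ell_\infty^d$ has an $(r,Lr,d^{-\Omega(1/L)})$-expander for some $r>0$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:geom} and~\ref{thm:char}, any approximation factor $L$ above an absolute constant is achievable in $d$-dimensional normed spaces with precision $O(d^{O(1/L)}\log N)$. The exponent $1/L$ is optimal up to a constant.

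\section{Conclusions}
Shrinking a confidence region with noisy averages works for arbitrary parameter sets in arbitrary norms and cones. Its cost is the square root of the metric entropy, and it fails only in the presence of expanders. Two questions remain. For which structured families can Theorem~\ref{thm:cov} be achieved in polynomial time? And can some other private algorithm aggregate $\tilde O(\sqrt{\log N})$ points, with a constant approximation factor, in every $N$-point metric space?

\appendix
\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:geom}}
We first turn an expander into a reversible Markov chain, by a standard pruning argument.

\begin{lemma}\label{lem:prune}
Suppose $\cM$ has an $(r,R,\lambda)$-expander with $\lambda\leq1/100$. Then there is a reversible Markov chain $Q$ on a finite subset of $\cM$, with stationary law $\mu$, such that:
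\begin{enumerate}
\item every step has length at most $2r$;
\item $Q$ has norm at most $(20\lambda)^2$ on the mean-zero functions in $L_2(\mu)$;
\item $\mu(B(y,R))<0.6$ for every $y\in\cM$.
\end{enumerate}
\end{lemma}
\begin{proof}
View $\Gamma(\theta,x)=\pi(\theta)P_\theta(x)$ as a weighted bipartite graph, with marginals $\pi$ and $q$. Let $H=\{x\in\operatorname{supp}q:\nu(x)\leq100q(x)\}$, so that $q(H^c)\leq0.01$. For $f$ supported on $H$ and any $g$, Cauchy--Schwarz and Definition~\ref{def:exp} give
\begin{equation}\label{eq:mix}
\big|\E_\Gamma[g(\theta)f(x)]-\E_\pi g\,\E_qf\big|\leq10\lambda\|g\|_{L_2(\pi)}\|f\|_{L_2(q)}.
\end{equation}

Delete the right vertices outside $H$. Then, one at a time, delete any vertex that sends more than half of its weight to deleted vertices. At any moment, let $a$ be the weight of the deleted left vertices, let $b$ be the weight of the deleted vertices of $H$, and let $z=a+b$. The edges with both ends deleted have weight at least $z/2$. By~\eqref{eq:mix},
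\[
z/2\leq0.01+ab+0.1\sqrt{ab}\leq0.01+z^2/4+0.05z.
\]
This inequality fails on $[0.03,1.7]$. Since $z$ starts at $0$ and grows by at most $1$ per deletion, it stays below $0.03$.

The surviving graph $\Gamma'$ therefore has weight at least $0.96$. On the surviving vertices its marginals satisfy $\pi/2\leq\pi'\leq\pi$ and $q/2\leq q'\leq q$. By~\eqref{eq:mix}, the matrix $W(\theta,x)=\Gamma'(\theta,x)/\sqrt{\pi'(\theta)q'(x)}$ is within $20\lambda$ in operator norm of the rank-one matrix $\pi(\theta)q(x)/\sqrt{\pi'(\theta)q'(x)}$. So its second singular value is at most $20\lambda$.

Let $Q$ be the two-step walk on the left side of $\Gamma'$. It is reversible for $\mu\propto\pi'$ and similar to $WW^\top$, which gives the first two claims. The third follows from $\mu\leq\pi/0.96$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Q,\mu$ be as above. Let $F$ map the states into a normed space of dimension at most $d$, and suppose $F$ changes by at most $\delta$ in each step. With $w=w(d,\lambda)$,
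\[
\mu\big(\|F-\E_\mu F\|>6w\delta\big)\leq1/9.
\]
If $F$ takes values in a Hilbert space, this holds with $w=1$.
\end{lemma}
\begin{proof}
Assume $\E_\mu F=0$, and let $V=(\E_\mu\|F\|^2)^{1/2}$. Pointwise, $\|F-Q^wF\|\leq w\delta$. By John's theorem there is a Euclidean norm with $|\cdot|\leq\|\cdot\|\leq\sqrt d\,|\cdot|$. Applying the spectral bound to each coordinate gives
\[
(\E_\mu\|Q^wF\|^2)^{1/2}\leq\sqrt d\,(20\lambda)^{2w}V\leq V/2.
\]
Hence $V\leq2w\delta$, and Chebyshev's inequality finishes the proof. In a Hilbert space the factor $\sqrt d$ is absent.
\end{proof}

Now suppose an $(r,Lr,\lambda)$-expander exists, and take $Q,\mu$ from Lemma~\ref{lem:prune}. In each case $L=300w$. We find a ball of radius at most $Lr$ with $\mu$-mass at least $7/9$, which is a contradiction.

\medskip\noindent\emph{Normed spaces, positive definite matrices, and Hadamard manifolds.} In each of these there are a point $u$ and a $1$-Lipschitz map $F$ with $\E_\mu F=0$ and $\|F(\theta)\|=\dist(u,\theta)$. In a normed or Hilbert space, take $u=\E_\mu\theta$ and $F(\theta)=\theta-u$. In the other two cases, use Fact~\ref{fact:karcher}. Lemma~\ref{lem:conc} with $\delta=2r$ gives $\mu(B(u,12wr))\geq8/9$.

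\medskip\noindent\emph{$L_1$ spaces.} Map a function $\theta$ to $F(\theta)(\omega,a)=\mathbf 1[a<\theta(\omega)]-\mathbf 1[a<0]$, for $a\in\R$. Then $\|F(\theta)-F(\theta')\|_{L_2}^2=\|\theta-\theta'\|_{L_1}$. Lemma~\ref{lem:conc} with $\delta=\sqrt{2r}$ gives a set of mass at least $8/9$ and diameter at most $(12\delta)^2=288r$.

\medskip\noindent\emph{Cones.} For an interior point $u$, define the norm $\|x\|_u=\min\{a:-au\preceq x\preceq au\}$. We choose $u$ by a fixed-point equation like that of Tyler's estimator~\cite{Tyl87}. Let $\ell$ be a linear functional that is positive on $\cC\setminus\{0\}$, and let $G(u)=\E_\mu[\theta/\|\theta\|_u]$. The map $u\mapsto G(u)/\ell(G(u))$ is a continuous self-map of $\conv\{\theta/\ell(\theta):\theta\in\operatorname{supp}\mu\}$. By Brouwer's theorem it has a fixed point $u$.

Put $F(\theta)=\theta/\|\theta\|_u$ and $g(\theta)=\log\|\theta\|_u$. Then $0\preceq F\preceq u$, $\|F\|_u=1$, and $\E_\mu F=cu$ for some $c>0$. In a step from $\theta$ to $\theta'$, the function $g$ changes by at most $2r$. Hence $e^{-4r}F(\theta)\preceq F(\theta')\preceq e^{4r}F(\theta)$, so $F$ changes by at most $e^{4r}-1\leq5r$ in $\|\cdot\|_u$.

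Let $\gamma=30wr$, which is at most $0.1$ because $Lr\leq1$. Apply Lemma~\ref{lem:conc} to both $F$ and $g$. With probability at least $7/9$,
\[
\|F(\theta)-cu\|_u\leq\gamma\qquad\text{and}\qquad|g(\theta)-\E_\mu g|\leq12wr.
\]
The first inequality forces $c\geq1-\gamma$, and so $(1-2\gamma)u\preceq F(\theta)\preceq u$. Since $\theta=e^{g(\theta)}F(\theta)$,
\[
\dist(\theta,e^{\E_\mu g}u)\leq12wr+\log\tfrac1{1-2\gamma}\leq87wr. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:query}}
\emph{Case 1: some ball $B(y,R)$ has mass $a>1/2$.} Use $y$ as the guess. Let $b<1/2$ be the mass outside $B(y,R+2r)$. Take $\phi(x)=\mathbf 1[x\in B(y,R+r)]$ and $u=1/2$. Set $v_\theta=b/(2a)$ on $B(y,R)$, set $v_\theta=-1/2$ outside $B(y,R+2r)$, and set $v_\theta=0$ elsewhere. Then (Q1) and (Q3) are immediate. On $B(\theta,r)$ we have $\phi=1$ if $\theta$ is in the first region and $\phi=0$ if it is in the second. This gives (Q2).

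\medskip\noindent\emph{Case 2: every ball of radius $R$ has mass at most $1/2$.} Let $P=(P_\theta)$ range over families of distributions with $P_\theta$ supported on $Y\cap B(\theta,r)$. Let $V(P)$ be the covariance matrix of the random vector $P_\theta\in\R^Y$, where $\theta\sim\pi$. By semidefinite programming duality,
\[
\max\{\ip G{V(P)}:G\succeq0,\ G_{xx}\leq1\ \forall x\}=\min\{\operatorname{tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq V(P)\}.
\]
This value exceeds $\lambda^2$. Otherwise $V(P)\preceq\lambda^2\operatorname{diag}(\nu)$ for some distribution $\nu$, and $(\pi,\nu,P)$ would be an expander.

The objective is linear in $G$ and convex in $P$, and both range over compact convex sets. By the minimax theorem, a single $G$ has value at least $\lambda^2$ for every $P$. Write it as the Gram matrix of vectors $\phi(x)$ in the unit ball. Then, for every $P$,
\[
\min_u\ \E_{\theta\sim\pi}|P_\theta\phi-u|^2=\ip G{V(P)}\geq\lambda^2.
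\]
Choose $(P,u)$ to minimize the left side jointly, and let $v_\theta=P_\theta\phi-u$. Optimality of $u$ gives $u=\E_\pi P_\theta\phi$, which yields (Q1) and the norm bounds. Optimality of $P_\theta$ makes $P_\theta\phi$ the projection of $u$ onto $\conv\phi(Y\cap B(\theta,r))$. So $\ip{v_\theta}{\phi(x)-P_\theta\phi}\geq0$ for $x\in Y\cap B(\theta,r)$, which is (Q2). The last display gives (Q3) for any guess. \qed

\subsection{Proof of Theorem~\ref{thm:locate}}
Condition on the past in round $i$. Write $v_*=v_{\theta^*}$, $a=\E Z-u$, and $\ell_\theta=\eta\ip{v_\theta}{Z-u}-\eta|v_\theta|^2/2$. Then $|a|\leq2$, and $\ip{v_*}a\geq|v_*|^2$ by (Q2). The choice of $\eta$ gives
\[
\tfrac12\eta^2\sigma^2|v_\theta-v_*|^2\leq\tfrac\eta4(|v_\theta|^2+|v_*|^2).
\]
Sub-Gaussianity therefore implies
\[
\E_Z\,e^{\ell_\theta-\ell_{\theta^*}}\leq\exp\big(b_\theta-\tfrac\eta4|v_*|^2\big),\qquad\text{where } b_\theta=\eta\ip{v_\theta}a-\tfrac\eta4|v_\theta|^2.
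\]
We have $\eta\leq1/64$ and $|b_\theta|\leq2.5\eta|v_\theta|\leq1$. Using $e^b\leq1+b+b^2$ and (Q1),
\[
\E_{\theta\sim\pi_{i-1}}e^{b_\theta}\leq1-\big(\tfrac\eta4-6.25\eta^2\big)\E_\theta|v_\theta|^2\leq\exp\big(-\tfrac\eta8\E_\theta|v_\theta|^2\big).
\]

Let $g_i=|v_*|^2+\E_\theta|v_\theta|^2$, which is determined before the answer arrives. Since $\pi_{i-1}(\theta^*)/\pi_i(\theta^*)=\E_\theta e^{\ell_\theta-\ell_{\theta^*}}$, the process
\[
\frac1{\pi_i(\theta^*)}\exp\Big(\frac\eta8\sum_{j\leq i}g_j\Big)
\]
is a supermartingale that starts at $|Y|$. As $\pi_t(\theta^*)\leq1$, Markov's inequality gives $\sum_{i\leq t}g_i\leq32\sigma^2\log(|Y|/\beta)$ with probability at least $1-\beta$.

By (Q3), each guess outside $B(\theta^*,R+2r)$ contributes at least $\lambda^2$ to this sum. So more than half of the guesses lie in that ball. Each of those qualifies for output, and any guess that qualifies is within $2R+4r$ of one of them. \qed

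\subsection{Proof of Lemma~\ref{lem:feature}}
For nonempty $U\subseteq Y$, let $z(U)$ be the point of least norm in $\conv\phi(U)$, and let $e(U)=|z(U)|^2$. Put $z(\emptyset)=0$ and $e(\emptyset)=2$. Then
\begin{equation}\label{eq:nested}
|z(U)-z(U')|^2\leq e(U)-e(U')\qquad\text{whenever }U\subseteq U'.
\end{equation}
For nonempty $U$ this follows from $\ip{z(U')}{z(U)-z(U')}\geq0$. For empty $U$ it follows from $|z(U')|\leq1$.

If $k\leq2$, the map $\Phi(S)=z(Y\cap B(A(S),2r'))$ has both properties. Otherwise, let $h=\lfloor(k-1)/2\rfloor\geq k/4$. Let $\kappa(S)$ be the largest integer $j\in[0,2h]$ for which $\{A(S''):d_H(S,S'')\leq j\}$ has diameter at most $2r$. Changing one entry of $S$ changes $\kappa$ by at most $1$. With $\ell=\lceil hr'/r\rceil$, define
\begin{align*}
f_S(y)&=\inf_{S'':\,d_H(S,S'')\leq h}\Big\{\dist(y,A(S''))+\frac{2r}h\,d_H(S,S'')\Big\},\\
U_j(S)&=\{y\in Y:f_S(y)\leq2r'+2rj/h\},\\
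\chi(S)&=\max\{0,\kappa(S)/h-1\},\qquad \bar z(S)=\frac1\ell\sum_{j=0}^{\ell-1}z(U_j(S)),\qquad \Phi(S)=\chi(S)\bar z(S).
\end{align*}

\noindent\emph{Sensitivity.} Let $S,S'$ be neighbors. Then $|\chi(S)-\chi(S')|\leq1/h\leq4/k$, which suffices if either weight is zero. So assume $\kappa(S),\kappa(S')>h$.

In the infimum defining $f_S$, a term with $d_H(S,S'')=h$ is at least $\dist(y,A(S))$, because $\dist(A(S),A(S''))\leq2r$. Such terms can be dropped. Every remaining $S''$ is admissible for $S'$, so $f_{S'}\leq f_S+2r/h$. By symmetry,
\[
U_j(S)\subseteq U_{j+1}(S')\subseteq U_{j+2}(S).
\]
Now~\eqref{eq:nested} gives
\[
\sum_{j=0}^{\ell-2}|z(U_j(S))-z(U_{j+1}(S'))|^2\leq\sum_{j=0}^{\ell-2}\big(e(U_j(S))-e(U_{j+2}(S))\big)\leq4.
\]
Two terms of the averages are unmatched, and each has norm at most $1$. By Cauchy--Schwarz, $|\bar z(S)-\bar z(S')|\leq(2\sqrt\ell+2)/\ell\leq4/\sqrt\ell$. Hence
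\[
|\Phi(S)-\Phi(S')|\leq\frac1h+\frac4{\sqrt\ell}\leq\frac4k+8\sqrt{\frac r{r'k}}.
\]

\noindent\emph{Good blocks.} If $S$ is good for $\theta$, then $\kappa(S)=2h$ and $\chi(S)=1$. Also $|f_S(y)-\dist(y,\theta)|\leq r$ for every $y$. So for $0\leq j<\ell$ we have $\theta^*\in U_j(S)\subseteq B(\theta,5r')\subseteq B(\theta^*,6r')$. The second property follows by convexity. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The nets and feature maps depend only on earlier noisy answers. At scale $j$ we release $t_j$ averages, each with sensitivity $\Delta_j/T$, where $\Delta_j=4/k+8/\sqrt{2^jk}$. By Lemma~\ref{lem:zcdp}, the total privacy cost is $\sum_jt_j\Delta_j^2/(32T^2)$. This is at most $\rho$ when $C$ is large enough.

For accuracy, suppose $\theta\in\Theta_j$, and pick $\theta^*\in Y_j$ within $r_j$ of it. By Lemma~\ref{lem:feature}, every answer at this scale has mean in $\conv\phi(Y_j\cap B(\theta^*,6r_j))$. By Theorem~\ref{thm:locate}, except with probability $\beta/(J+1)$,
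\[
\dist(c_j,\theta)\leq18Lr_j+36r_j+r_j\leq55Lr_j.
\]
In that event $\theta\in\Theta_{j-1}$. Induction and a union bound complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:robust}}
Let $A_0$ be the given estimator. Call $y$ \emph{feasible} for $S$ if there is a set $U$ of $m-k$ indices such that $\dist(A_0(S_V),y)\leq r/2$ for every $V\subseteq U$ of size $m-2k$. Let $A(S)$ be a feasible point if one exists, and a fixed point of $\cM$ otherwise.

Except with probability $m^{2k}\beta_1$, all subsamples of $S$ of size $m-2k$ give estimates within $r/2$ of $\theta$. Assume this, and let $d_H(S,S')\leq k$. Then $\theta$ is feasible for $S'$. For any feasible $y$, the witness $U$ contains $m-2k$ unchanged entries. The estimate on those entries is within $r/2$ of both $y$ and $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}
We first show that, for every positive definite $c$, every $R>0$, and every $r\leq1$,
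\begin{equation}\label{eq:cover}
\log N(\Theta\cap B(c,R),r)=O\big(p(R+\log(d/r))\big).
\end{equation}
Inversion and congruence are isometries of the Thompson metric. So we may assume that $\Theta$ itself is covered by the polynomial images and that $c=I$. Matrices in the ball then have entries in $[-e^R,e^R]$ and eigenvalues at least $e^{-R}$.

Cut each entry's range into intervals of length $e^{-R}r/d$. Two matrices of the ball in the same cell differ by at most $e^{-R}r$ in operator norm, so their distance is at most $r$. On each polynomial image, the cell is determined by the signs of $O(d^3e^{2R}/r)$ polynomials of degree at most $d$ in $p$ variables. Fact~\ref{fact:signs} now gives~\eqref{eq:cover}.

Take $L=O(\log d)$ from Theorem~\ref{thm:geom}(2), with $\lambda=1/100$. Let $r=\alpha/(55L)$ and $k=d$. Let $J$ be least with $r_J\geq\log K$, so that $N_J=1$. By~\eqref{eq:cover}, $\log N_j=O(p(2^j\alpha+\log(d/r)))$. Therefore
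\[
\sum_j\log N_j=\tilde O(p\log K)\qquad\text{and}\qquad\sum_j2^{-j}\log N_j=\tilde O(p).
\]
Theorem~\ref{thm:main} thus gives error $\alpha$ and failure probability $\beta/2$ with
\[
T=\tilde O\left(1+\sqrt{\frac1\rho\Big(\frac{p\log K}{d^2}+\frac pd\Big)}\right)
\]
good blocks. Let $m$ be at least a large constant times $d/r^2$. By Fact~\ref{fact:wishart} and Lemma~\ref{lem:robust}, a block fails to be good with probability at most $2m^{2d}e^{-\Omega(r^2m)}$. Some $m=\tilde O(d/\alpha^2)$ makes this at most $\beta/(2T)$. A union bound, with $n=mT$, proves the theorem. \qed

\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:factor}}
Here $\|\cdot\|$ is the operator norm. For $W\in\R^{d\times s}$, let $\Sigma_W$ be the covariance of $(z,Wz+\xi)$, where $z\sim N(0,I_s)$ and $\xi\sim N(0,I_d)$ are independent. This is a rank-$s$ factor model, and
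\[
\Sigma_W=E_WE_W^\top,\qquad E_W=\begin{pmatrix}I&0\\W&I\end{pmatrix},\qquad E_W^{-1}E_{W'}=E_{W'-W}.
\]
Let $b=K^{1/4}-1\geq3$. If $\|W\|\leq b$, then $I\preceq\sqrt K\,\Sigma_W\preceq KI$. After rescaling the data, the algorithm is therefore accurate for all such $\Sigma_W$.

\medskip\noindent\emph{The range term.} We have $\dist(\Sigma_W,\Sigma_{W'})=\dist(I,\Sigma_{W'-W})\geq\log(1+\|W-W'\|^2)$. By a volume argument, the ball $\|W\|\leq b$ contains at least $b^{ds}$ points at mutual distance at least $1$. The algorithm distinguishes them, so~\eqref{eq:packing} gives $n=\Omega(\sqrt{ds\log K/\rho})$.

\medskip\noindent\emph{The dimension term.} We use the score form of the fingerprinting argument~\cite{KMS22,CWZ23}. Give $W$ independent $N(0,1/d)$ entries. Let $\hat W$ be the lower-left block of $\hat\Sigma$, replaced by zero if its norm exceeds $4$. When $\|W\|\leq3$ and the algorithm succeeds, $\|\hat W-W\|\leq16(e^{0.01}-1)\leq1/4$. By Fact~\ref{fact:wishart}, for large $d$,
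\[
\mathcal E^2:=\E\|\hat W-W\|_F^2\leq s\Big(\tfrac1{16}+0.049+\E\big[(4+\|W\|)^2\mathbf 1_{\|W\|>3}\big]\Big)\leq s/4.
\]

Let $G_i=\xi_iz_i^\top$. The gradient in $W$ of the log joint density of $W$ and the data is $\sum_iG_i-d\cdot W$. Integrating by parts in $W$, and using $\E\|W\|_F^2=s$, gives
\[
ds=\E\Big\langle\hat W-W,\sum_iG_i-d\cdot W\Big\rangle\leq\sum_i\E\ip{\hat W-W}{G_i}+d\sqrt s\,\mathcal E.
\]
Let $\hat W'$ be the output when sample $i$ is redrawn given $W$. Then $G_i$ is independent of $(\hat W',W)$, so $\ip{\hat W'-W}{G_i}$ has mean $0$ and second moment $\mathcal E^2$. Conditional on $W$ and all the samples, the $\chi^2$-divergence of $\hat W$ from $\hat W'$ is at most $e^{2\rho}-1\leq7\rho$. By Cauchy--Schwarz, $\E\ip{\hat W-W}{G_i}\leq\sqrt{7\rho}\,\mathcal E$. Thus
\[
ds\leq\tfrac12\sqrt s\,\big(n\sqrt{7\rho}+d\sqrt s\big),
\]
which gives $n\geq d\sqrt{s/(7\rho)}$. \qed

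\subsection{Proof of Theorem~\ref{thm:char}}
\emph{Part 1.} For noisy averages, apply Theorem~\ref{thm:locate} with $Y=\cM$ and $\sigma=4$.

For local privacy, answer each query with a fresh user, using a variant of the randomizer of~\cite{DJW13}. Append a coordinate so that $\phi(x)$ is a unit vector, and draw a public standard Gaussian vector $g$. The user reports a bit $b$ that equals $\operatorname{sign}\ip g{\phi(x)}$ with probability $e^\eps/(1+e^\eps)$, and its negation otherwise. Let $Z=\sqrt{\pi/2}\,\coth(\eps/2)\,bg$, with the extra coordinate removed. Then $\E Z=P\phi$. Each $|\ip vZ|$ is the absolute value of a Gaussian with standard deviation $O(|v|/\eps)$, so $Z$ is $O(1/\eps)$-sub-Gaussian. Apply Theorem~\ref{thm:locate} again.

\medskip\noindent\emph{Part 2.} Draw $\theta\sim\pi$, and let $\bar P=\E_\theta P_\theta$. Let $\mathcal T_\theta$ and $\bar{\mathcal T}$ be the laws of the transcript under $P_\theta$ and $\bar P$. An output drawn from $\bar{\mathcal T}$ is independent of $\theta$, so it lies in $B(\theta,R)$ with probability at most $1/2$. By Pinsker's and Jensen's inequalities, success with probability $0.9$ requires
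\[
\E_\theta\,\mathrm{KL}(\bar{\mathcal T}\|\mathcal T_\theta)\geq0.32.
\]
We bound the left side by the chain rule. Histories are drawn from $\bar{\mathcal T}$, so they are independent of $\theta$.

A noisy average contributes $\E_\theta|P_\theta\phi_i-\bar P\phi_i|^2/(2\sigma_i^2)$. Summing the expander inequality over the coordinates of $\phi_i$ bounds this by $\lambda^2/(2\sigma_i^2)$. Hence $\tau\geq0.64/\lambda^2$.

For a local randomizer with density $q(z\mid x)$, let $\bar q$ be its output density under $\bar P$. Let $f_z(x)=q(z\mid x)/\bar q(z)-1$. Then $\bar Pf_z=0$ and $|f_z|\leq e^\eps-1\leq2\eps$. Bounding KL divergence by $\chi^2$-divergence, the user contributes at most
\[
e^\eps\,\E_{z\sim\bar q}\,\E_\theta(P_\theta f_z)^2\leq11\eps^2\lambda^2.
\]
So $\Omega((\eps\lambda)^{-2})$ users are needed.

\medskip\noindent\emph{Part 3.} Take a $3$-regular graph on $d$ vertices whose random walk has all nontrivial eigenvalues at most $\lambda_0$ in absolute value. Such graphs exist for infinitely many $d$, with an absolute constant $\lambda_0<1$. The map $x\mapsto(\dist(x,y))_y$ embeds the graph metric isometrically in $\ell_\infty^d$.

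Let $R=\log_2(d/6)$. A ball of radius $R$ has at most $3\cdot2^R=d/2$ vertices. Let $\pi=\nu$ be uniform, let $r=\lfloor R/L\rfloor$, and let $P_\theta$ be the law of the $r$-step walk from $\theta$. This is an $(r,Lr,\lambda_0^r)$-expander, and $\lambda_0^r=d^{-\Omega(1/L)}$. \qed

\section{Geometric Facts and Tail Bounds}
\begin{fact}[\cite{Kar77}; Chapter 6 of~\cite{Bha07}]\label{fact:karcher}
Let $\mu$ be a finitely supported distribution.
\begin{enumerate}
\item On a Hadamard manifold (complete, simply connected, with nonpositive sectional curvature), there is a point $u$ at which $F=\exp_u^{-1}$ has $\E_\mu F=0$. This map is $1$-Lipschitz into the tangent space, and $|F(\theta)|=\dist(u,\theta)$.
\item On the positive definite matrices, there is a point $u$ at which $F(\theta)=\log(u^{-1/2}\theta u^{-1/2})$ has $\E_\mu F=0$. Since the logarithm is operator monotone, $F$ is $1$-Lipschitz from the Thompson metric to the operator norm. Also $\|F(\theta)\|=\dist(u,\theta)$.
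\end{enumerate}
\end{fact}

\begin{fact}[\cite{PR93}]\label{fact:signs}
Any $q$ real polynomials of degree at most $D$ in $p$ variables take at most $(CDq)^p$ sign patterns, for an absolute constant $C$.
\end{fact}

\begin{fact}[Theorem 6.1 of~\cite{Wai19}]\label{fact:wishart}
Let $G$ be an $m\times d$ standard Gaussian matrix with $m\geq d$. Except with probability $2e^{-ma^2/2}$, all singular values of $G/\sqrt m$ are within $\sqrt{d/m}+a$ of $1$. In particular, if $r\leq1$ and $m$ is at least a large constant times $d/r^2$, the empirical covariance of $m$ samples from $N(0,\Sigma)$ is within Thompson distance $r/2$ of $\Sigma$, except with probability $2e^{-\Omega(r^2m)}$.
\end{fact}

\end{document}
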